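\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\eqnref}[1]{Eqn.~(\ref{#1})}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\adj}{adj}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{Abundant Capacity Does Not Restore Static Bertrand Prices\\ in a Logit Duopoly with Poisson Arrivals and Patient Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
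\maketitle

\begin{abstract}
Two symmetric firms with finite lifetime capacities set prices in continuous time for a Poisson stream of customers with logit demand. We show that this game has a unique Markov perfect equilibrium, and that its prices tend to the static Bertrand price if the two capacities are sent to infinity one after the other. Our main result is that the joint limit does not exist when the discount rate, measured per customer, is below an explicit threshold. There are then states with arbitrarily large and comparable capacities at which a firm charges more than the static price by a fixed margin. The threshold is positive for every degree of substitutability, and it is the exact point at which the static equilibrium loses linear stability under backward induction. For sufficiently impatient firms the joint limit does exist. The proof combines a nonlinear theorem of Rellich type on the lattice with analytic continuation along a complex conic.
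\end{abstract}

\section{Introduction}
We consider firms that sell substitutable goods, compete in prices, and can each sell only a finite amount over their lifetime. Ledvina and Sircar \cite{LS} formulated such a market as a stochastic differential game with linear demand and Brownian shocks. They observed that the prices at each state are those of a static Bertrand game with shadow costs that reflect scarcity, and they studied these costs by asymptotic and numerical methods. They left the existence of equilibrium open, and they proposed two extensions: nonlinear demand, and customers who arrive one at a time at a rate that depends on prices. The model of this paper has both features. Customers arrive as a Poisson process and choose between two symmetric firms by the logit rule.

If the dynamic game is a static game corrected for scarcity, then the correction should fade when capacity is abundant. It does so for a monopolist, and a simple argument suggests that it does so in general. When both firms hold at least $k$ units, neither can run out before the $k$th customer. Because of discounting, charging the static Bertrand price is then an equilibrium up to an error that is exponentially small in $k$. If the exact equilibrium is unique, one expects it to be close to this one.

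We prove that the exact equilibrium is unique and that, for patient firms, this expectation is false. Let $\gamma\in(0,1)$ be the diversion ratio at the static equilibrium, and let $r$ be the discount rate divided by the arrival rate. If
\begin{equation}\label{eq:threshold}
4r(1+\gamma+r)<\gamma^3(1+r)^2,
\end{equation}
then equilibrium prices have no limit as both capacities grow, and their upper limit is strictly above the static price. The failure is confined to firms of comparable size. The condition is mild. Suppose that each firm wins a quarter of the customers in the static game and that the interest rate is ten percent a year. Then it holds as soon as fifteen customers arrive per year.

Pricing against Poisson demand goes back, for a single seller, to work such as Gallego and van Ryzin \cite{GvR}. Competitive versions with a sales deadline are studied by Mart\'{\i}nez-de-Alb\'eniz and Talluri \cite{MT} for homogeneous goods and by Lin and Sibdari \cite{LinS} for logit demand. Gallego and Hu \cite{GH} obtain approximate equilibria from a deterministic game. The closest work is by Betancourt, Horta\c{c}su, \"Ory and Williams \cite{BHOW}. They give conditions for existence and uniqueness of Markov perfect equilibrium with a deadline, and they show that scarcity can make prices inefficiently low. Our question concerns the exact equilibrium when neither firm is short of capacity, and we know of no earlier result on it. Solving a duopoly one sale at a time is familiar from Cabral and Riordan \cite{CR}. Fluctuating Markov perfect prices appear in Maskin and Tirole \cite{MaT}, where firms are committed to their prices in alternate periods and there are several equilibria. Neither feature is present here.

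The source of the phenomenon is an instability of backward induction. It is a lattice counterpart of the loss of hyperbolicity that Bressan and Shen \cite{BS} found in the Hamilton-Jacobi systems of nonzero-sum games. Instability alone does not prove our theorem. The game has only one solution, its boundary values are fixed by the monopoly problem, and that solution might lie on the stable manifold. The main work is to show that it never does under \eqnref{eq:threshold}. We use the idea, standard in Rellich type theorems, of dividing a Fourier transform by the symbol of the equation; see H\"ormander \cite{Ho}, Isozaki and Morioka \cite{IM} and Vesalainen \cite{Ve}. These results, like the recent ones of Ganguly and Liu \cite{GL}, concern linear equations and assume a rate of decay. We have no rate, and we obtain one from the nonlinearity by means of a convexified weight of Carleman type. Our final continuation argument is in the spirit of the kernel method for random walks in a quadrant \cite{FIM}.

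Section \ref{sec:static} describes the static game. In Section \ref{sec:dynamic}, we set up the dynamic game, construct its equilibrium and state the main theorem. Section \ref{sec:one} treats the case where one firm is much larger than the other, and Section \ref{sec:two} the case where both are large. Section \ref{sec:conclusion} lists what remains open, including the corresponding question for the Brownian model of \cite{LS}. The Rellich type theorem is proved in the Appendix.

\section{Static Bertrand Game}\label{sec:static}
Firm $i\in\{1,2\}$ sets a price $p_i\in\mathbb{R}$, measured net of a constant marginal cost, and $j$ denotes its rival. A customer buys one unit from firm $i$ with probability
\[
D_i(p_1,p_2)=\frac{E_i}{1+E_1+E_2},\qquad E_i\triangleq e^{\alpha-p_i},
\]
and otherwise buys from the rival or leaves. Here $\alpha\in\mathbb{R}$ is the common quality of the goods, and the unit of money is chosen so that the price sensitivity is one. We write $A=e^{\alpha-1}$.

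In the static game, firm $i$ maximizes $p_iD_i$. The Nash equilibrium is unique \cite{CN} and solves $p_i=1+E_i/(1+E_j)$. Define $\gamma\in(0,1)$ and $E>0$ by
\[
E=\frac{\gamma}{1-\gamma},\qquad Ee^{\gamma}=A.
\]
In equilibrium $E_1=E_2=E$, each firm earns $\gamma$ per customer, and both charge
\[
p^\star=1+\gamma .
\]
The number $\gamma$ also equals $D_j/(1-D_i)$, the fraction of the sales lost by a small price increase that goes to the rival. It therefore measures substitutability, as the ratio $\gamma/\beta$ does in \cite{LS}. It ranges over $(0,1)$ as $\alpha$ ranges over $\mathbb{R}$.

A monopolist, for whom $E_j=0$, charges $1+\mu$ and earns $\mu$ per customer, where $\mu e^{\mu}=A$. Clearly $\gamma<\mu<A$. We need a finer comparison.

\begin{lemma}\label{lem:static}
We have $\displaystyle \frac{1}{E(1-\gamma^2/4)}<\frac1\mu<\frac1E+\frac12$.
\end{lemma}
\begin{proof}
For $t>0$, the sign of $t-\mu$ is that of $te^t-Ee^\gamma$, hence that of $t-\gamma-\log(E/t)$. If $t=E(1-\gamma^2/4)$, then
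\[
t-\gamma=\gamma^2\,\frac{1-\gamma/4}{1-\gamma}>\gamma^2>-\log(1-\gamma^2/4)=\log(E/t).
\]
If $t=2E/(2+E)$, then
\[
t-\gamma=\frac{E^2}{(1+E)(2+E)}<\frac{E}{2+E}\le\log(1+E/2)=\log(E/t).\qedhere
\]
\end{proof}

\section{Dynamic Game}\label{sec:dynamic}
\subsection{The Logit Demand Duopoly Game}
Customers arrive as a Poisson process. We choose the unit of time so that its rate is one. Profits are discounted at rate $r>0$, and we set
\[
R=1+r,\qquad \eps=r/E.
\]
The state is the pair $n=(n_1,n_2)\in\mathbb{N}_0^2$ of remaining lifetime capacities. A sale by firm $i$ moves it to $n-\e_i$, where $\e_1,\e_2$ are the unit vectors. A firm with $n_i=0$ has left the market, so that $E_i=0$ and it earns nothing.

A Markov strategy of firm $i$ assigns a price to each state with $n_i\ge1$. The payoff is $\mathbb{E}\int_0^\infty e^{-rt}p_iD_i\,dt$. A Markov perfect equilibrium is a pair $(\bar p_1,\bar p_2)$ of Markov strategies that are best responses to each other from every initial state.

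Only finitely many states can be reached from a given one, so equilibria are characterized by the Bellman equations. The value functions satisfy $V_i(n)=0$ if $n_i=0$, and otherwise
\[
rV_i(n)=\max_{p_i}\Big\{D_i\big(p_i+V_i(n-\e_i)-V_i(n)\big)+D_j\big(V_i(n-\e_j)-V_i(n)\big)\Big\}.
\]
Move $rV_i(n)$ to the right and multiply by $1+E_1+E_2$. The only term that then depends on $p_i$ is $E_i\,(p_i+V_i(n-\e_i)-RV_i(n))$. Its unique maximizer is
\begin{equation}\label{eq:price}
\bar p_i(n)=1+RV_i(n)-V_i(n-\e_i),
\end{equation}
and the Bellman equations become
\begin{equation}\label{eq:HJB}
rV_i(n)-E_i+E_jh_i=0,\qquad E_i=Ae^{V_i(n-\e_i)-RV_i(n)},\qquad h_i\triangleq RV_i(n)-V_i(n-\e_j).
\end{equation}
The term $E_jh_i$ is absent when $n_j=0$. For $n_1,n_2\ge1$, we abbreviate the two equations, with $V=(V_1,V_2)$, as
\[
\cF\big(V(n),V(n-\e_1),V(n-\e_2)\big)=0 .
\]
The map $\cF:\mathbb{R}^6\to\mathbb{R}^2$ is smooth. Repeated play of the static equilibrium corresponds to the constant solution $V^\star=(\gamma/r,\gamma/r)$, for which $h_i=\gamma$.

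\subsection{Monopoly Problem}
Define an increasing function $\Phi$ by $r\Phi(a)=Ae^{a-R\Phi(a)}$. By \eqnref{eq:HJB}, the value of a monopolist with $k$ units satisfies $v_M(k)=\Phi(v_M(k-1))$, with $v_M(0)=0$. The fixed point of $\Phi$ is $\bar v=\mu/r$, and $\Phi$ maps $[0,\bar v]$ into itself. On this interval,
\[
0<\Phi'=\frac{1}{R+1/\Phi}\le\Phi'(\bar v)=\frac1{z_M},\qquad z_M\triangleq R+\frac r\mu .
\]
Thus $\bar v-v_M(k)$ is positive and $O(z_M^{-k})$, and the ratio of its successive terms is $z_M^{-1}+O(z_M^{-k})$. It follows that
\begin{equation}\label{eq:monopoly}
\lim_{k\to\infty}z_M^{k}\big(\bar v-v_M(k)\big)\in(0,\infty).
\end{equation}

We also have $\Phi^{-1}(v)=Rv+\log(rv/A)$. For $0<v\le\bar v$, this gives $\Phi^{-1}(Rv)-R\Phi^{-1}(v)=\log R-r\log(rv/A)>0$. Hence
\begin{equation}\label{eq:Phi}
\Phi(Ra)\le R\Phi(a),\qquad 0\le a\le\bar v .
\end{equation}

\subsection{The Equilibrium and Its Large-Capacity Limits}
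\begin{prop}\label{prop:unique}
The game has a unique Markov perfect equilibrium. It is symmetric, and its values satisfy
\begin{equation}\label{eq:bounds}
0\le V_i(n)\le\bar v,\qquad V_i(n)\le\Phi\big(V_i(n-\e_i)\big)\ \text{ if } n_i\ge1,\qquad V_i(n-\e_j)\le RV_i(n)\ \text{ if } n_j\ge1 .
\end{equation}
\end{prop}
\begin{proof}
We use induction on $n_1+n_2$. On the axes the values are $v_M$ and $0$, and \eqnref{eq:bounds} holds. Let $n_1,n_2\ge1$, and put $a=V_i(n-\e_i)$ and $b=V_i(n-\e_j)$. By the induction hypothesis and \eqnref{eq:Phi},
\[
b\le\Phi\big(V_i(n-\e_1-\e_2)\big)\le\Phi(Ra)\le R\Phi(a).
\]
Given the rival's price $p_j$ at $n$, the value $v$ of firm $i$ solves
\[
Ae^{a-Rv}-rv-E_j(Rv-b)=0 .
\]
The left side is strictly decreasing in $v$, nonnegative at $b/R$ and nonpositive at $\Phi(a)$. So $b/R\le v\le\Phi(a)$, which gives \eqnref{eq:bounds} at $n$.

In particular $0\le E_jh_i=E_i-rv\le E_i$. The best response $p_i=1+Rv-a$ is therefore a bounded function of $p_j$ with
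\[
\frac{dp_i}{dp_j}=\frac{RE_jh_i}{r+RE_1+RE_2}\in[0,1).
\]
The composition of the two best responses is bounded and has slope less than one, so it has exactly one fixed point. Symmetry follows from uniqueness.
\end{proof}

Solving \eqnref{eq:threshold} for $r$ shows that it is equivalent to $r<r_c$, where
\[
r_c\triangleq\frac{\gamma^3}{2+2\gamma-\gamma^3+2\sqrt{(1+\gamma)^2-\gamma^4}}\ <\ \frac{\gamma^3}{4}.
\]
We write $n_1\wedge n_2=\min(n_1,n_2)$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in\mathbb{R}$, $r>0$ and $i\in\{1,2\}$.
\begin{enumerate}
\item Both iterated limits of $\bar p_i(n_1,n_2)$, as one capacity and then the other tends to infinity, exist and equal $p^\star$.
\item If $r<r_c$, then the joint limit does not exist, and
\[
\limsup_{n_1\wedge n_2\to\infty}\bar p_i(n)>p^\star .
\]
If in addition $\gamma<1/2$, then also $\liminf_{n_1\wedge n_2\to\infty}\bar p_i(n)<p^\star$.
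\item If $r<r_c$, there is $K>1$ such that $\bar p_i(n)\to p^\star$ as $n_1\wedge n_2\to\infty$ outside the cone $K^{-1}\le n_1/n_2\le K$.
\item If $r\ge\mu(1+2\mu)$, then $\bar p_i(n)\to p^\star$ as $n_1\wedge n_2\to\infty$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) are proved in Section \ref{sec:one}, and parts (ii) and (iv) in Section \ref{sec:two}. Constants $C$ may depend on $\alpha$ and $r$ and may change from line to line. We write $|n|=|n_1|+|n_2|$.

\section{One Large Firm}\label{sec:one}
\subsection{The Limit of an Inexhaustible Rival}
When one capacity is held fixed or is infinite, \eqnref{eq:HJB} reduces in the limit to a recursion in the plane. Both recursions that we meet have the sign pattern of a predator-prey system, and a separable Lyapunov function of the kind used for such systems controls them.

\begin{lemma}\label{lem:lyap}
Let $(F,G)$ be a continuous vector field on a compact rectangle $\cR$, with a zero $Z^*=(x^*,y^*)$. Suppose that $F$ is strictly decreasing in $x$ and $G$ is strictly decreasing in $y$. Suppose also that one of $F(x^*,\cdot)$ and $G(\cdot,y^*)$ is strictly increasing and the other is strictly decreasing. Consider sequences in $\cR$ satisfying
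\[
Z_k-Z_{k-1}=(F,G)(Z_k).
\]
Every such sequence indexed by $k\ge0$ converges to $Z^*$. Every such sequence indexed by $k\le0$ is identically $Z^*$. In particular, $Z^*$ is the only zero.
\end{lemma}
\begin{proof}
Exchanging the coordinates if necessary, assume that $F(x^*,\cdot)$ is increasing. The function
\[
\mathcal{H}(x,y)=-\int_{x^*}^xG(s,y^*)\,ds+\int_{y^*}^yF(x^*,s)\,ds
\]
is convex and nonnegative, and it vanishes only at $Z^*$. Moreover,
\[
\nabla\mathcal{H}\cdot(F,G)=-G(x,y^*)\big[F(x,y)-F(x^*,y)\big]+F(x^*,y)\big[G(x,y)-G(x,y^*)\big]
\]
is negative except at $Z^*$. By convexity, $\mathcal{H}(Z_k)-\mathcal{H}(Z_{k-1})$ is at most this quantity evaluated at $Z_k$. So $\mathcal{H}(Z_k)$ is nonincreasing and bounded, its increments tend to zero, and $Z_k\to Z^*$ as $|k|\to\infty$. For a sequence indexed by $k\le0$, monotonicity then gives $\mathcal{H}(Z_k)=0$ for all $k$.
\end{proof}

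\begin{prop}\label{prop:profile}
For every $m\ge0$, the limit $f(m)=\lim_{k\to\infty}V(k,m)$ exists. It satisfies $\cF(f(m),f(m),f(m-1))=0$ for $m\ge1$, and $f(m)\to V^\star$ as $m\to\infty$.
\end{prop}
\begin{proof}
We first construct $f$ and then show that it is the limit.

\emph{Step 1.} Fix $b\in(0,\bar v]\times[0,\bar v]$ and let $\cR_b=[b_1/R,\bar v]\times[0,\Phi(b_2)]$. For $Z=(x,y)\in\cR_b$, the equation $\cF(Z,a,b)=0$ is equivalent to $Z-a=(F,G)(Z)$, where
\[
E_2=Ae^{b_2-Ry},\quad E_1=rx+E_2(Rx-b_1),\quad F=-rx-\log\frac{E_1}{A},\quad G=-ry+\frac{E_2-ry}{E_1}.
\]
We have $F>0$ on the left side of $\cR_b$ and $F<0$ on the right side. We have $G>0$ on the bottom and $G<0$ on the top. By the Poincar\'e--Miranda theorem, there is a zero $\Theta(b)=(x^*,y^*)$, and it is interior.

Clearly $F$ is strictly decreasing in $x$. The ratio
\[
\frac{E_2-ry}{E_1}=\frac{1-ry/E_2}{rx/E_2+Rx-b_1}
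\]
is nonnegative and decreasing in $y$, so $G$ is strictly decreasing in $y$. Since $Rx^*>b_1$, the function $F(x^*,\cdot)$ is strictly increasing. Since $y^*<\Phi(b_2)$, the function $G(\cdot,y^*)$ is strictly decreasing. Hence Lemma \ref{lem:lyap} applies on $\cR_b$.

\emph{Step 2.} Define $f(0)=(\bar v,0)$ and $f(m)=\Theta(f(m-1))$. For $m\ge1$ and $(x,y)=f(m)$, \eqnref{eq:HJB} gives
\begin{equation}\label{eq:profileE}
E_1=Ae^{-rx},\qquad E_2=ry(1+E_1),
\end{equation}
and, with these expressions,
\[
f(m)-f(m-1)=\Big(-rx+\frac{E_1-rx}{E_2},\ -ry-\log\frac{E_2}{A}\Big).
\]
Also $ry(1+A)\ge E_2\ge Ae^{-Ry}$. Therefore $y\ge y_0$, where $y_0>0$ solves $ry_0(1+A)=Ae^{-Ry_0}$. The same bound holds for $y=\gamma/r$.

Consider the last vector field on $[0,\bar v]\times[y_0,\bar v]$. It vanishes at $V^\star$. Its first component is strictly decreasing in $x$, because $(E_1-rx)/(1+E_1)=1-(1+rx)/(1+E_1)$. At $x=\gamma/r$ that component is strictly decreasing in $y$. The second component is strictly decreasing in $y$ and strictly increasing in $x$. Lemma \ref{lem:lyap} gives $f(m)\to V^\star$. In particular, $\inf_m f_1(m)>0$.

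\emph{Step 3.} Let $d(k,m)=V(k,m)-f(m)$. We claim that for each $\delta>0$ there are $\delta'>0$ and $N$ such that, for all $m\ge1$ and $k>N$,
\begin{equation}\label{eq:entry}
\max_{k-N\le l\le k}|d(l,m-1)|\le\delta'\quad\Longrightarrow\quad|d(k,m)|\le\delta .
\end{equation}
Otherwise, take counterexamples $(k_\nu,m_\nu)$ with $\delta'=1/\nu$ and $N=\nu$. Along a subsequence, $f(m_\nu-1)\to b$ with $b_1>0$, and $V(k_\nu+l,m_\nu)\to Z_l$ for every $l\le0$. By \eqnref{eq:bounds}, $Z_l\in\cR_b$, and $\cF(Z_l,Z_{l-1},b)=0$. Step 1 gives $Z_0=\Theta(b)$. Every limit point of $f(m_\nu)$ is a zero of the same field in $\cR_b$, so it also equals $\Theta(b)$. Hence $d(k_\nu,m_\nu)\to0$, a contradiction.

Since $d(k,0)\to0$, induction on $m$ now gives $d(k,m)\to0$ as $k\to\infty$.
\end{proof}

Theorem \ref{thm:main}(i) follows from this proposition, \eqnref{eq:price} and symmetry.

\subsection{Rates of Convergence}
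Write the three partial derivatives of $\cF$ at $(f(m),f(m),f(m-1))$ as the $2\times2$ matrices $\sM_m$, $-\sL_m$ and $-\sB_m$. Put
\[
X=R-z,\qquad Y=R-w,\qquad g_i=E_jh_i\in[0,E_i].
\]
Differentiating \eqnref{eq:HJB} gives
\begin{equation}\label{eq:symbol}
P_m(z,w)\triangleq\sM_m-z\sL_m-w\sB_m=
\begin{pmatrix} r+E_1X+E_2Y&-g_1Y\\-g_2X&r+E_1X+E_2Y\end{pmatrix}.
\end{equation}
The matrix $\sB_m$ is triangular with diagonal entries $E_2$, so it is invertible. We allow $m=\infty$, meaning the derivatives at $V^\star$, and then we drop the subscript. In that case $E_i=E$ and $g_i=\gamma E$, so
\begin{equation}\label{eq:Delta}
\Delta(z,w)\triangleq E^{-2}\det P(z,w)=(\eps+X+Y)^2-\gamma^2XY .
\end{equation}

\begin{prop}\label{prop:rates}
Let $r<r_c$. Then $P_m(z,0)$ is invertible for $|z|\le z_M$ and $1\le m\le\infty$. Moreover, there are $z_\infty>z_M$ and $\Lambda\ge1$ such that, for all $k,m\ge0$,
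\begin{equation}\label{eq:rates}
|f(m)-V^\star|\le Cz_\infty^{-m},\qquad |V(k,m)-f(m)|\le Cz_M^{\Lambda m-k}.
\end{equation}
\end{prop}
\begin{proof}
We have $r<\gamma/4$, $e^{-R}>1/4$ and $A/(1+A)>\gamma$. Hence $r(1+A)<Ae^{-R}$, which means $y_0>1$. By \eqnref{eq:profileE}, $E_2\ge r(1+E_1)$ and $E_1\le A$ for $1\le m\le\infty$.

The polynomial $\det P_m(z,0)=(r+RE_2+E_1X)^2-Rg_1g_2X$ has discriminant
\[
Rg_1g_2\big(Rg_1g_2-4E_1(r+RE_2)\big)\le0 .
\]
Its roots $z$ are therefore conjugate, and
\[
E_1^2|z|^2=(r+RE_1+RE_2)^2-R^2g_1g_2\ge(r+RE_1+RE_2/2)^2 .
\]
So $|z|\ge R+r\big(\frac12+\frac{3}{2A}\big)$. This exceeds $z_M$, because $A=\mu e^\mu$ and $(2-\mu)e^\mu\le e<3$. The first assertion follows.

In the same way, the roots $w$ of $\Delta(1,w)$ are conjugate, and by Lemma \ref{lem:static},
\[
|w|^2=(R+r+\eps)^2-\gamma^2rR>(R+\eps+r/2)^2>z_M^2 .
\]
Their reciprocals are the eigenvalues of $(\sM-\sL)^{-1}\sB$, which is the linearization at $V^\star$ of the recursion for $f$. Since $f(m)\to V^\star$, this proves the first estimate in \eqnref{eq:rates}.

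The matrices $\sM_m^{-1}\sL_m$, $1\le m\le\infty$, form a compact family with spectral radii less than $1/z_M$. Choose $\theta_0<\theta<1/z_M$ above all these radii. The norms $|v|_m=\sum_{l\ge0}\theta_0^{-l}|(\sM_m^{-1}\sL_m)^lv|$ are uniformly equivalent. By Taylor's formula, there is $\delta>0$, independent of $m$, such that
\begin{equation}\label{eq:contract}
|d(k,m)|_m\le\theta|d(k-1,m)|_m+C|d(k,m-1)|
\end{equation}
whenever these three vectors have length at most $\delta$. Take $\delta'\le\delta$ and $N$ as in \eqnref{eq:entry}.

Suppose that $|d(k,m-1)|\le\delta'z_M^{k_{m-1}-k}$ for all $k\ge k_{m-1}\ge1$. For $m=1$ this holds with a suitable $k_0$, by \eqnref{eq:monopoly}. Then $|d(k,m)|\le\delta$ for $k\ge k_{m-1}+N$. Iterating \eqnref{eq:contract} gives $|d(k,m)|\le Cz_M^{k_{m-1}-k}$ for these $k$, with $C$ independent of $m$. So the supposition holds in row $m$ with $k_m=k_{m-1}+\Lambda$, for a fixed integer $\Lambda$. This proves the second estimate for $k\ge k_0+\Lambda m$. For smaller $k$ it holds because $d$ is bounded.
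\end{proof}

Theorem \ref{thm:main}(iii) follows with $K=\Lambda+1$, by \eqnref{eq:price} and symmetry.

\section{Two Large Firms}\label{sec:two}
\subsection{The Characteristic Curve}
Let $\cC=\{(z,w)\in\mathbb{C}^2:\Delta(z,w)=0\}$. Its points with $zw\neq0$ correspond to solutions of the linearized equations that are proportional to $z^{-n_1}w^{-n_2}$. We write $\mathbb{D}_\zeta=\{|z|<\zeta,\ |w|<\zeta\}$, and we define
\[
\zeta_0=R+\frac\eps2,\qquad \zeta_1=R+\frac{\eps}{2-\gamma},\qquad z_b=R+\frac{\eps}{1-\gamma^2/4}.
\]
By Lemma \ref{lem:static},
\begin{equation}\label{eq:order}
1<\zeta_0<\zeta_1<z_b<z_M<R+\eps+r/2<\zeta_0^2 .
\end{equation}

\begin{lemma}\label{lem:curve}
Let $r<r_c$.
\begin{enumerate}
\item The gradient of $\Delta$ does not vanish on $\cC$.
\item The map $\xi\mapsto\Delta(e^{i\xi_1},e^{i\xi_2})$ from $\mathbb{R}^2$ to $\mathbb{C}\cong\mathbb{R}^2$ has an invertible derivative at each of its zeros.
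\item If $1<\zeta\le\zeta_1$, every connected component of $\cC\cap\mathbb{D}_\zeta$ meets $\mathbb{D}_1$.
\item For real $z\in[\zeta_0,z_M]$, both roots $w$ of $\Delta(z,\cdot)$ satisfy $|w|>1$. For $z\le z_b$ they are real and positive, and the smaller is at most $\zeta_0$. They coincide at $z_b$. For $z>z_b$ they are nonreal conjugates with $|w|\le\zeta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At a critical point, $2(\eps+X+Y)=\gamma^2X=\gamma^2Y$. Together with $\Delta=0$, this forces $X=Y=0$ and then $\eps=0$, which is false.

For (ii) and (iii), we first find the points of $\cC$ with $|z|=|w|$. Write $z=\varrho e^{i\phi}$ and $w=\varrho e^{-i\phi}$, with $\phi$ real and $\varrho$ complex. Then $\Delta$ equals
\[
Q(\varrho,\phi)=(2R+\eps-2\varrho\cos\phi)^2-\gamma^2(R^2-2R\varrho\cos\phi+\varrho^2).
\]
This is a real polynomial of degree at most two in $\varrho$, and it is positive at $\varrho=0$. It is negative at the real $\varrho$ where the first square vanishes, or for large $\varrho$ if $\cos\phi=0$. Its roots are therefore real and simple, and so $w=\bar z$. Now
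\[
\Delta(z,\bar z)=\gamma^2\big(q(\operatorname{Re}z)-|z|^2\big),\qquad q(x)\triangleq\gamma^{-2}(2R+\eps-2x)^2+2Rx-R^2 .
\]
Thus the points in question form the hyperbola $(\operatorname{Im}z)^2=q(x)-x^2$, where $x=\operatorname{Re}z$. Its two branches are $x\le R+\eps/(2+\gamma)$ and $x\ge\zeta_1$. The strictly convex function $q$ is smallest at $x_0=R+\eps/2-\gamma^2R/4$, and
\begin{equation}\label{eq:qmin}
q(x_0)=R^2+R\eps-\gamma^2R^2/4 .
\end{equation}
\eqnref{eq:threshold} says exactly that $q(x_0)<1$. This implies $\gamma^2R/4>\eps$, so $x_0<R$.

(ii) On the unit torus, use the local coordinates $(\omega,\phi)$ with $\varrho=e^{i\omega}$. At a zero, $\varrho$ is real, and we may take $\varrho=1$. Then $\partial_\omega Q=i\,\partial_\varrho Q$ is purely imaginary and nonzero. The other derivative, $\partial_\phi Q=-\gamma^2q'(\cos\phi)\sin\phi$, is real. We have $q'(\cos\phi)\ne0$ because $q(\cos\phi)=1>q(x_0)$. We have $\sin\phi\ne0$ because both real points of the hyperbola exceed $1$. So the two derivatives are linearly independent over $\mathbb{R}$.

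(iii) The function $\max(|z|,|w|)$ attains its minimum on each component, and this is a local minimum on $\cC$. On the Riemann surface $\cC$, both coordinates are holomorphic and nowhere locally constant. By the open mapping theorem, $|z|=|w|$ at the minimum. The point therefore lies on the hyperbola, and on its left branch because $|z|<\zeta_1$. Along that branch, $|z|^2=q(x)$ has a local minimum only at $x=x_0$, where it is less than $1$.

(iv) Put $t=z-R$ and $v=w-R$. The equation is $(\eps-t-v)^2=\gamma^2tv$. Its roots $v$ have product $(t-\eps)^2$, and its discriminant $\gamma^2t\,(\gamma^2t-4(t-\eps))$ has the sign of $z_b-z$. For $\zeta_0\le z\le z_b$, the roots are nonnegative and the smaller is at most $|t-\eps|\le\eps/2$. For $z_b\le z\le z_M$, we have $|v|=t-\eps<r/2$, so $|w|>1$. In this range,
\[
|w|^2=R^2+R\big(\gamma^2t-2(t-\eps)\big)+(t-\eps)^2 .
\]
The derivative of this expression in $t$ is at most $-R+r<0$. Hence $|w|$ is at most its value at $z_b$.
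\end{proof}

\subsection{The Values Do Not Converge to the Static Values}
For $U:\mathbb{Z}^2\to\mathbb{C}^2$, we write
\[
PU(n)=\sM U(n)-\sL U(n-\e_1)-\sB U(n-\e_2),\qquad [U](n)=|U(n)|+|U(n-\e_1)|+|U(n-\e_2)| .
\]
The next result turns convergence without a rate into exponential convergence. The only property of $P$ that it uses is Lemma \ref{lem:curve}(ii).

\begin{prop}\label{prop:rellich}
Let $r<r_c$. Suppose that $U$ vanishes outside $\mathbb{N}_0^2$, that $U(n)\to0$ as $|n|\to\infty$, and that
\[
|PU(n)|\le C\big([U](n)^2+e^{-c|n|}\big)
\]
for some $c>0$. Then $U(n)=O(e^{-c'|n|})$ for some $c'>0$.
\end{prop}
\begin{proof}
See Appendix \ref{app:rellich}.
\end{proof}

\begin{prop}\label{prop:nonconv}
If $r<r_c$, then $V(n)$ does not tend to $V^\star$ as $n_1\wedge n_2\to\infty$.
\end{prop}
\begin{proof}
Suppose that it does. We will deduce that the monopoly value approaches its limit faster than \eqnref{eq:monopoly} allows.

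\emph{Step 1: removing the two profiles.} Let $\tilde f=(f_2,f_1)$, so that $\tilde f(k)=\lim_{m\to\infty}V(k,m)$. Define
\[
U(n)=V(n)-f(n_2)-\tilde f(n_1)+V^\star\quad\text{on }\mathbb{N}_0^2,
\]
and $U=0$ elsewhere. By \eqnref{eq:rates} and symmetry,
\begin{equation}\label{eq:edges}
|U(n)|\le C\min\big(z_M^{\Lambda n_2-n_1},\,z_M^{\Lambda n_1-n_2}\big).
\end{equation}
Together with our supposition, this gives $U(n)\to0$ as $|n|\to\infty$.

For $n_1,n_2\ge1$, the map $\cF$ vanishes at each of
\[
\mathbf{f}=\big(f(n_2),f(n_2),f(n_2-1)\big),\quad \tilde{\mathbf{f}}=\big(\tilde f(n_1),\tilde f(n_1-1),\tilde f(n_1)\big),\quad \mathbf{V}^\star=(V^\star,V^\star,V^\star).
\]
So $\cF(\mathbf{f}+\tilde{\mathbf{f}}-\mathbf{V}^\star)$ is a mixed second difference of $\cF$, and it is $O(z_\infty^{-|n|})$. The derivative of $\cF$ at this point differs from its derivative at $\mathbf{f}$ by $O(z_\infty^{-n_1})$. Put
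\[
S(n)=\sM_{n_2}U(n)-\sL_{n_2}U(n-\e_1)-\sB_{n_2}U(n-\e_2).
\]
Expanding the equation for $V$ about $\mathbf{f}+\tilde{\mathbf{f}}-\mathbf{V}^\star$ gives
\begin{equation}\label{eq:S}
|S(n)|\le C\big(z_\infty^{-|n|}+z_\infty^{-n_1}[U](n)+[U](n)^2\big),\qquad n_1\ge0,\ n_2\ge1,
\end{equation}
the case $n_1=0$ being trivial. The coefficients of $P_m$ and $P$ differ by $O(z_\infty^{-m})$. Hence, on $\mathbb{N}_0^2$,
\[
|PU(n)|\le C\big(z_M^{-|n|}+(z_M^{-n_1}+z_M^{-n_2})[U](n)+[U](n)^2\big),
\]
the case $n_2=0$ being trivial. Outside $\mathbb{N}_0^2$ we have $PU=0$.

Suppose that $U=O(\zeta^{-|n|})$ with $1\le\zeta<z_M$, and let $s=1/(1+\Lambda)$. Take the geometric mean of this bound and \eqnref{eq:edges}, with weights $1-s$ and $s$. This shows that $z_M^{-n_i}[U](n)\le C(\zeta^{1-s}z_M^s)^{-|n|}$ for $i=1,2$. Therefore
\begin{equation}\label{eq:gain}
U=O(\zeta^{-|n|})\quad\Longrightarrow\quad|PU(n)|\le C\big([U](n)^2+(\zeta^{1-s}z_M^s)^{-|n|}\big).
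\end{equation}

\emph{Step 2: $U=O(\zeta^{-|n|})$ for every $\zeta\in[1,\zeta_1)$.} Let $\zeta^*$ be the supremum of the $\zeta\ge1$ for which this bound holds. \eqnref{eq:gain} with $\zeta=1$ and Proposition \ref{prop:rellich} give $\zeta^*>1$.

Suppose that $\zeta^*<\zeta_1$. Applying \eqnref{eq:gain} with $\zeta$ slightly below $\zeta^*$, we find $\zeta'\in(\zeta^*,\zeta_1)$ with $PU=O(\zeta'^{-|n|})$. Let
\[
\widehat U(z,w)=\sum_nU(n)z^{n_1}w^{n_2},
\]
and define $\widehat{PU}$ in the same way. Then $H=\adj P(z,w)\,\widehat{PU}(z,w)$, where $\adj$ denotes the adjugate matrix, is holomorphic on $\mathbb{D}_{\zeta'}$. On $\mathbb{D}_1$ it equals $E^2\Delta\widehat U$, so it vanishes on $\cC\cap\mathbb{D}_1$. By Lemma \ref{lem:curve}(iii) and the identity theorem, it vanishes on $\cC\cap\mathbb{D}_{\zeta'}$. By Lemma \ref{lem:curve}(i), $H/\Delta$ is holomorphic on $\mathbb{D}_{\zeta'}$. Thus $\widehat U$ extends to $\mathbb{D}_{\zeta'}$, and Cauchy's estimates contradict the definition of $\zeta^*$.

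\emph{Step 3: continuation in $z$ up to $z_M$.} Fix $\zeta\in(\zeta_0,\zeta_1)$, and let
\[
U_m(z)=\sum_{k\ge0}U(k,m)z^k,\qquad S_m(z)=\sum_{k\ge0}S(k,m)z^k .
\]
By \eqnref{eq:edges}, each $U_m$ is holomorphic for $|z|<z_M$. By \eqnref{eq:S} and Step 2,
\[
|S(k,m)|\le C\min(z_\infty,\zeta^2)^{-k}\zeta^{-m}.
\]
The minimum exceeds $z_M$, by \eqnref{eq:order}. Hence, for $m\ge1$ and uniformly in $|z|<z_M$,
\begin{equation}\label{eq:rows}
P_m(z,0)U_m(z)-\sB_mU_{m-1}(z)=S_m(z),\qquad|S_m(z)|\le C\zeta^{-m}.
\end{equation}

Let $\cZ$ be the open set of $z$ with $|z|<z_M$ for which both roots of $\Delta(z,\cdot)$ have modulus greater than one. It contains $[\zeta_0,z_M)$ by Lemma \ref{lem:curve}(iv). By Proposition \ref{prop:rates}, we can solve \eqnref{eq:rows} for $U_m$. The matrices $P_m(z,0)^{-1}\sB_m$ converge to a matrix whose eigenvalues are the reciprocals of those roots. So $U_m(z)$ is bounded in $m$, locally uniformly on $\cZ$. Replacing the coefficients in \eqnref{eq:rows} by their limits thus causes an error $O(z_\infty^{-m})$. It follows that
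\[
H(z,w)=\adj P(z,w)\Big(P(z,0)U_0(z)+\sum_{m\ge1}\big(P(z,0)U_m(z)-\sB U_{m-1}(z)\big)w^m\Big)
\]
is holomorphic on $\Omega=\cZ\times\{|w|<\zeta\}$. It equals $E^2\Delta(z,w)\sum_mU_m(z)w^m$ wherever this series converges. In $\Omega$, the series converges if $|w|<1$, and by Step 2 it also converges if $|z|<\zeta$. In particular, $H$ vanishes on the part of $\cC\cap\Omega$ where $|z|<\zeta$.

Now follow the smaller root $w$ of $\Delta(z,\cdot)$ as $z$ increases from $\zeta_0$ to $z_b$, and follow both roots for $z_b<z<z_M$. By Lemma \ref{lem:curve}(iv), this traces a connected subset of $\cC\cap\Omega$. Since $\zeta_0<\zeta$, the function $H$ vanishes on $\cC$ near the starting point. By the identity theorem, it vanishes on the whole subset.

So, for $z\in(z_b,z_M)$, the function $H(z,\cdot)$ vanishes at both of the simple roots of $\Delta(z,\cdot)$. Hence $\sum_mU_m(z)w^m$ extends holomorphically to $|w|<\zeta$, and
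\begin{equation}\label{eq:rowdecay}
\limsup_{m\to\infty}|U_m(z)|^{1/m}\le1/\zeta,\qquad z_b<z<z_M .
\end{equation}

\emph{Step 4: return to the monopoly.} Solve \eqnref{eq:rows} in the other direction:
\[
U_{m-1}=\sT_m(z)U_m-\sB_m^{-1}S_m,\qquad \sT_m(z)=\sB_m^{-1}P_m(z,0).
\]
As $m\to\infty$ and $z\to z_M$, the matrices $\sT_m(z)$ converge to a matrix whose eigenvalues are the roots of $\Delta(z_M,\cdot)$. These have modulus at most $\zeta_0$. Fix $\zeta''\in(\zeta_0,\zeta)$. Then $\|\sT_1(z)\cdots\sT_m(z)\|\le C\zeta''^{\,m}$ for all $m$, uniformly for $z$ near $z_M$. For real $z<z_M$ near $z_M$, \eqnref{eq:rowdecay} allows us to iterate indefinitely, and
\[
U_0(z)=-\sum_{m\ge1}\sT_1(z)\cdots\sT_{m-1}(z)\,\sB_m^{-1}S_m(z).
\]
By \eqnref{eq:rows}, this remains bounded as $z\uparrow z_M$.

On the other hand, the first component of $U(k,0)$ is $v_M(k)-\bar v+O(z_\infty^{-k})$. By \eqnref{eq:monopoly}, the first component of $U_0(z)$ tends to $-\infty$ as $z\uparrow z_M$. This is the desired contradiction.
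\end{proof}

\subsection{From Values to Prices}
\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By Proposition \ref{prop:nonconv}, there are states $n^\nu$ with $n^\nu_1\wedge n^\nu_2\to\infty$ at which $V$ stays away from $V^\star$. Along a subsequence, $V(n^\nu+\cdot)$ converges pointwise on $\mathbb{Z}^2$. Write the limit as $V^\star+u$. Then $u$ is bounded and $u\not\equiv0$. The limit is nonnegative and solves \eqnref{eq:HJB} with $h_i\ge0$.

We now regard $X$ and $Y$ as the operators $Xv(n)=Rv(n)-v(n-\e_1)$ and $Yv(n)=Rv(n)-v(n-\e_2)$. On bounded functions their inverses are geometric series with positive coefficients, so the inverses preserve inequalities. The limiting prices $p_i$ and the limiting $h_i$ satisfy
\[
p_1-p^\star=Xu_1,\qquad p_2-p^\star=Yu_2,\qquad h_1-\gamma=Yu_1,\qquad h_2-\gamma=Xu_2 .
\]
By symmetry, the upper and lower limits in the theorem do not depend on $i$.

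Suppose that the upper limit is at most $p^\star$. Then $p_1,p_2\le p^\star$ on $\mathbb{Z}^2$, so $u_i\le0$ and $E_i\ge E$. By \eqnref{eq:HJB} and $\gamma/E=1-\gamma$,
\[
h_1+h_2=\frac{E_1}{E_2}+\frac{E_2}{E_1}-\frac{\gamma+ru_1}{E_2}-\frac{\gamma+ru_2}{E_1}\ \ge\ 2\gamma-\eps(u_1+u_2).
\]
Since $u_i\le0$, this says that
\[
(R+\eps)\big(|u_1(n)|+|u_2(n)|\big)\le|u_1(n-\e_2)|+|u_2(n-\e_1)| .
\]
Multiply by $R^{-|n|}$ and sum over $\mathbb{Z}^2$. The finite number $\Sigma=\sum_nR^{-|n|}(|u_1(n)|+|u_2(n)|)$ satisfies $(R+\eps)\Sigma\le R\Sigma$. Hence $u\equiv0$, a contradiction. So the upper limit exceeds $p^\star$. By part (i), the joint limit cannot exist.

Next, let $\gamma<1/2$, so that $E<1$, and suppose that the lower limit is at least $p^\star$. Then $u_i\ge0$ and $E_i\le E$. Also $E_i\ge\gamma+ru_i\ge\gamma$, because $h_i\ge0$. Put $t=Yu_2\ge0$, so that $e^t=E/E_2\le E/\gamma$. Then $h_1\le(E-\gamma)/E_2=\gamma e^t$, and
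\[
Yu_1\le\gamma(e^t-1)\le\gamma e^tt\le E\,Yu_2 .
\]
Hence $u_1\le Eu_2$, and likewise $u_2\le Eu_1$. Again $u\equiv0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
Let $x$ and $y$ be the upper and lower limits of $rV_1(n)$ as $n_1\wedge n_2\to\infty$. They are also those of $rV_2(n)$, and $0\le y\le x\le\mu$. Put $t=(x-y)/r$.

Along a sequence with $rV_1\to x$, we have in the limit $E_1\le Ae^{-x}$, $h_1\ge x$ and $E_2\ge Ae^{-x-t}$. Along a sequence with $rV_1\to y$, we have $E_1\ge Ae^{-y}$, $0\le h_1\le y$ and $E_2\le Ae^{t-y}$. So \eqnref{eq:HJB} gives
\[
x\big(e^x/A+e^{-t}\big)\le1\le y\big(e^y/A+e^{t}\big).
\]
In particular $y>0$, and $rt/\mu^2\le1/y-1/x\le2\sinh t$.

By assumption, $t\le\mu/r\le1/(1+2\mu)$. If $t>0$, then $2\sinh t<2t/(1-t)\le t(1+2\mu)/\mu$, which contradicts $r\ge\mu(1+2\mu)$. So $t=0$ and $x(e^x/A+1)=1$, that is, $x=y=\gamma$. The claim follows from \eqnref{eq:price}.
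\end{proof}

\subsection{Discussion of the Equilibrium}
The points $(z,\bar z)$ of $\cC$ describe waves that oscillate in the capacity gap $n_1-n_2$. Their amplitude is multiplied by $1/|z|$ for each added unit of total capacity. By \eqnref{eq:qmin}, some of these waves grow if and only if $r<r_c$. In this sense $r_c$ is the exact threshold of linear stability.

The growth has an informal economic explanation. If the value of Firm 1 varies with the gap, then Firm 1 shades its price in order to move the gap. This makes the profit of Firm 2 vary with the gap, and Firm 2 responds in the same way. Sales by the two firms move the gap in opposite directions, and the two responses reinforce each other. The random order of sales damps short waves and discounting damps long ones. For patient firms, a band of intermediate wavelengths escapes both effects. Proposition \ref{prop:nonconv} shows that the disturbance caused by the prospect of monopoly then never dies out, however remote that prospect is.

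There is also a consequence for equilibrium selection. A finitely repeated game whose stage game has a unique equilibrium unravels to the repetition of that equilibrium. Bounding sales, rather than time, also gives a unique Markov perfect equilibrium, but for $r<r_c$ it does not select static play. The limit $V^\star+u$ constructed above is a bounded solution of the Bellman equations on $\mathbb{Z}^2$. It is therefore an equilibrium of the game with unlimited capacities, and its prices depend on the firms' cumulative sales.

\section{Conclusion}\label{sec:conclusion}
In the symmetric logit duopoly with Poisson arrivals and $r<r_c$, the static Bertrand game describes two large firms of sufficiently different sizes. It is not the limit of the equilibrium for large firms of comparable size. Prices a fixed margin above the static level occur at arbitrarily large capacities, in a game with only one Markov perfect equilibrium.

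Several questions remain. We have not decided convergence for $r_c\le r<\mu(1+2\mu)$. Our argument does not estimate the size of the price margin, or how often it is met along a path of play. With three or more firms, our proof of uniqueness does not apply.

We also have not treated the Brownian model of \cite{LS}, although the same linear mechanism is present there. In the notation of that paper, take $\beta=1$ and $\sigma_1=\sigma_2=\sigma$, and linearize the PDE system at the static equilibrium. For functions of $x_1-x_2$, the result is
\[
ru=\sigma^2(1-\rho)u''+\frac{\alpha\gamma}{(2-\gamma)(4-\gamma^2)}\begin{pmatrix}\gamma&-2\\2&-\gamma\end{pmatrix}u' .
\]
This has nonconstant periodic solutions when $4r\sigma^2(1-\rho)(2-\gamma)^3(2+\gamma)<\alpha^2\gamma^2$. We conjecture that the static limit fails in that range as well. A proof would need a substitute for the row-by-row analysis of Section \ref{sec:one}.

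\appendix
\section{Proof of Proposition \ref{prop:rellich}}\label{app:rellich}
We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^2$.

\emph{Step 1: a mean value inequality.} For $\eta\in\mathbb{R}^2$, let $P^\eta W(v)=e^{\eta\cdot v}P(e^{-\eta\cdot v}W)(v)$. This difference operator has symbol $P(e^{\eta_1+i\xi_1},e^{\eta_2+i\xi_2})$. By Lemma \ref{lem:curve}(ii), the implicit function theorem and compactness, there is $\eta_0\in(0,c/42]$ with the following property. Uniformly for $\|\eta\|\le\eta_0$, the determinant of the symbol has a bounded number of zeros on the torus, and its modulus is at least a positive constant times the distance $d(\xi)$ to those zeros.

The inverse of the symbol is therefore integrable, and its derivatives of order $l\le2$ are $O(d^{-1-l})$. Its Fourier coefficient at $v\ne0$ is $O(1/\|v\|)$. To see this, cut it off smoothly at $d\sim1/\|v\|$. The part near the zeros has integral $O(1/\|v\|)$. For the remaining part, two integrations by parts give the bound $C\|v\|^{-2}\int_{d\ge1/\|v\|}d^{-3}\,d\xi\le C/\|v\|$. Hence every finitely supported $W$ satisfies
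\[
|W(0)|\le C\sum_v\frac{|P^\eta W(v)|}{1+\|v\|}.
\]

Now let $W$ be arbitrary and $\varrho\ge12$. Apply this inequality to $\chi(v/\varrho)W(v)$, where $\chi$ is a fixed Lipschitz function equal to $1$ on the disc of radius $1/3$ and to $0$ outside the disc of radius $2/3$. The commutator of $P^\eta$ with the cutoff is $O([W]/\varrho)$, and it is supported where $\varrho/4\le\|v\|\le\varrho-1$. We obtain
\begin{equation}\label{eq:meanvalue}
|W(0)|\le C_0\,\varrho\max_{\|v\|\le\varrho-1}|P^\eta W(v)|+\frac{C_0}{\varrho^2}\sum_{\|v\|\le\varrho}|W(v)|,
\end{equation}
with $C_0\ge1$ independent of $W$, $\varrho$ and $\|\eta\|\le\eta_0$.

We also fix an absolute constant $C_1\ge1$ such that, for all unit vectors $\ell$ and all $\varrho\ge L\ge1$,
\begin{equation}\label{eq:gauss}
\sum_{\|v\|\le\varrho}\exp\Big(1-\frac{(\ell\cdot v)^2}{10L^2}\Big)\le C_1\varrho L .
\end{equation}
Set $K=2C_0C_1$ and $\delta=\frac12\eta_0e^{-3K^2}$.

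\emph{Step 2: the weight.} We estimate $U$ at a point $\bar n$ with $T=\bar n_1\ge\bar n_2\ge0$ and $T$ large. The case $\bar n_2\ge\bar n_1$ is the same with the coordinates exchanged. Let $n^*=(3T,-T)$, and let $\mathcal{B}$ be the set of lattice points with $\|n-n^*\|\le3T$. Then
\[
|n|\ge T/7\ \text{ on }\mathcal{B},\qquad U(n)=0\ \text{ if }\|n-n^*\|<T,\qquad\|\bar n-n^*\|\le\sqrt8\,T .
\]
For $s\ge1$, define
\[
\Psi(s)=\delta\int_1^se^{K^2t/T}\big(2-t^{-1/2}\big)\,dt .
\]
We have $\Psi'\ge\delta$ everywhere, $\Psi'\le\eta_0$ on $[1,3T]$, and
\[
\Psi''(s)\ge\Psi'(s)\big(K^2/T+s^{-3/2}/4\big).
\]
For large $T$, we have $|U|<1$ on $\mathcal{B}$. Define $s(n)\in(1,\infty]$ there by $|U(n)|=e^{-\Psi(s(n))}$. We claim that, for all large $T$,
\begin{equation}\label{eq:claim}
\min_{n\in\mathcal{B}}\big(s(n)+\|n-n^*\|\big)\ge3T .
\end{equation}
This gives $s(\bar n)\ge(3-\sqrt8)T$. Since $\Psi(s)\ge\delta(s-1)$, the proposition follows.

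\emph{Step 3: proof of the claim.} Suppose that \eqnref{eq:claim} fails along a sequence $T\to\infty$. Let $n^0$ be a minimizer and $s_0=s(n^0)$. Then $U(n^0)\ne0$, so
\[
T\le\|n^0-n^*\|<3T-s_0,\qquad s_0<2T .
\]
Since $U$ tends to zero, $\eta_0s_0\ge\Psi(s_0)\to\infty$. Put
\[
\kappa=\Psi'(s_0)\in[\delta,\eta_0],\qquad L^{-2}=\kappa\big(K^2/T+s_0^{-3/2}\big),\qquad\varrho=KL,\qquad\ell=\frac{n^0-n^*}{\|n^0-n^*\|}.
\]
Then $L\to\infty$, $\varrho=O(s_0^{3/4})=o(s_0)$ and $\kappa\varrho^2\le T$.

For $\|v\|\le\varrho$, the point $n^0+v$ lies in $\mathcal{B}$, and
\[
\|n^0+v-n^*\|\le\|n^0-n^*\|+\ell\cdot v+\varrho^2/(2T).
\]
By minimality, $s(n^0+v)\ge s_0-\ell\cdot v-\varrho^2/(2T)$. For large $T$, this lower bound lies in $[s_0-2\varrho,s_0+2\varrho]$. On that interval, $\Psi'=(1+o(1))\kappa$ and $\Psi''\ge1/(5L^2)$. Taylor's formula and $\kappa\varrho^2\le T$ give
\[
\Psi\big(s(n^0+v)\big)\ge\Psi(s_0)-\kappa\,\ell\cdot v+\frac{(\ell\cdot v)^2}{10L^2}-1 .
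\]

Let $\eta=-\kappa\ell$ and $W(v)=e^{\Psi(s_0)+\eta\cdot v}U(n^0+v)$. Then $|W(0)|=1$, and
\[
|W(v)|\le\exp\Big(1-\frac{(\ell\cdot v)^2}{10L^2}\Big),\qquad\|v\|\le\varrho .
\]
On the same disc, $|U(n^0+v)|\le e^{-\Psi(s_0/2)}\le Ce^{-\delta s_0/2}$ and $\Psi(s_0)+\eta\cdot v\le3\eta_0T\le cT/14$. The hypothesis on $PU$ therefore gives, for $\|v\|\le\varrho-1$,
\[
|P^\eta W(v)|=e^{\Psi(s_0)+\eta\cdot v}\,|PU(n^0+v)|\le C\big(e^{-\delta s_0/2}+e^{-cT/14}\big).
\]
Since $\varrho\le s_0<2T$ and $s_0\to\infty$, the first term on the right of \eqnref{eq:meanvalue} tends to zero. By \eqnref{eq:gauss}, the second term is at most $C_0C_1/K=1/2$. Thus $1\le1/2+o(1)$, a contradiction. \hfill$\blacksquare$

\end{document}
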